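\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\hX}{\hat{X}}
\newcommand{\hY}{\hat{Y}}

\begin{document}
\sloppy

\title{A One-Time Pad Proof of the DSC/Delivery Outer Bound for Relay Assisted Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the outer bound of Rezagah and Erkip for two terminals that exchange lossy descriptions of their sources through a relay, in the \emph{distributed source coding/delivery} order. Two of the four auxiliary random variables are taken to be the reconstructions, and the other two are the key and the ciphertext of a one-time pad. The Markov conditions and the uplink inequalities then hold by inspection, and one standard single-letterization gives both downlink inequalities. The bound is proved for all achievable tuples when the alphabets are finite, and for the parameters of every code when they are standard Borel. For finite alphabets we also show that the bound is equivalent to the two downlink cut-set constraints.
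\end{abstract}

\section{Introduction}

Suppose that terminals $A$ and $B$ hold correlated sequences $X^n$ and $Y^n$, and that each wants an approximation of the sequence held by the other. All messages must pass through a relay $R$, which holds a third sequence $Z^n$. In the \emph{distributed source coding (DSC)/delivery} scheme, each terminal sends one message on its uplink, and the relay answers with one message on each downlink.

Rezagah and Erkip \cite{RE} introduced this scheme together with a second one, \emph{two cascaded rounds}. Our subject is their principal converse result, the DSC/delivery outer bound \cite[Thm.~1]{RE}. Their argument builds four auxiliary random variables from the messages and from past and future source symbols. It then needs separate single-letterizations for the uplinks and the downlinks, three Markov conditions on these block variables, and a further conditional independence to turn the block decoders into single-letter ones. We know of no other published proof.

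Our proof rests on one observation. The bound restricts the uplink auxiliaries $U_1$ and $U_2$ only one at a time, but it lets the downlink auxiliaries depend on the pair. We can therefore make each of $U_1,U_2$ pure noise and let their difference reveal both sources. The uplink messages, the relay's encoders and the correlation with $Z^n$ then play no part in the argument, and no decoder has to be constructed.

Both ingredients have a history. The single-letterization is the usual converse for the conditional rate-distortion function of Gray \cite{Gray}, and we write it out in full. That function gives the cut-set bound for the downlink of a two-way relay network; see Su and El Gamal \cite{SE} and Timo et al.\ \cite{TGK}. The secrecy of the one-time pad was proved by Shannon \cite{Shannon}.

The closest use of the pad that we know of is due to Nair and El Gamal \cite{NE}, who wrote a broadcast channel input as the modular difference of indices attached to two auxiliaries. Nair and Wang \cite{NW} and Nair \cite{Nair} used this device to show that seemingly different broadcast channel outer bounds coincide. In source coding, Wagner and Anantharam \cite[Sec.~3.1]{WA} used randomness shared by two auxiliaries to exhibit an unachievable point in the Berger--Tung outer bound. Our contribution is to apply the device to the bound of \cite{RE}, where it both proves and evaluates the bound.

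Section~\ref{setup} fixes the model and the notation. Section~\ref{dscd} contains the proof, its extension to general alphabets and the evaluation. Section~\ref{discussion} discusses two further uses of the pad.

\section{Problem Set-Up}\label{setup}

\subsection{System Model}

The triples $(X_i,Y_i,Z_i)$, $1\le i\le n$, are independent with common law $p(x,y,z)$. Except in Section~\ref{general}, the source and reconstruction alphabets are finite. The distortion functions $d_A$ and $d_B$ take values in $[0,\infty)$.

A DSC/delivery code forms the messages
\begin{align*}
M_{AR}&=\phi_{AR}(X^n),\qquad M_{BR}=\phi_{BR}(Y^n),\\
M_{RA}&=\phi_{RA}(Z^n,M_{AR},M_{BR}),\\
M_{RB}&=\phi_{RB}(Z^n,M_{AR},M_{BR}).
\end{align*}
Terminal $A$ outputs a function $\hY^n$ of $(X^n,M_{RA})$, and terminal $B$ outputs a function $\hX^n$ of $(Y^n,M_{RB})$. We say that the code has \emph{parameters} $(R_{AR},R_{BR},R_{RA},R_{RB},D_A,D_B)$ if each $M_{jk}$ takes at most $2^{nR_{jk}}$ values and
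\[
\frac1n\sum_{i=1}^n Ed_A(Y_i,\hY_i)\le D_A,\quad
\frac1n\sum_{i=1}^n Ed_B(X_i,\hX_i)\le D_B.
\]
A six-tuple is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, adding $\epsilon$ to each entry gives the parameters of some code of length $n$. The region $\mathcal{R}_{DSCD}(D_A,D_B)$ consists of the rate vectors that are achievable together with $(D_A,D_B)$.

\subsection{Notation}

Logarithms are binary, and $P-Q-S$ means that $P$ and $S$ are conditionally independent given $Q$. The conditional rate-distortion function is
\[
R_{Y|X}(D)=\min_{p(\hat y|x,y):\,Ed_A(Y,\hY)\le D} I(Y;\hY|X),
\]
with $\min\emptyset=\infty$. The function $R_{X|Y}(D)$ is defined in the same way using $d_B$. A superscript $WZ$ denotes the Wyner--Ziv function \cite{WZ}, for which only the decoder sees the side information. None of these functions is needed to prove the outer bound.

\section{DSC/Delivery}\label{dscd}

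\subsection{Outer Bound}

The following is \cite[Thm.~1]{RE}, where the output of $\Psi_B$ is misprinted as $\hY$.

\begin{theorem}\label{main}
Let the alphabets be finite. For every $(R_{AR},R_{BR},R_{RA},R_{RB})\in\mathcal{R}_{DSCD}(D_A,D_B)$ there are random variables $U_1,U_2,V_1,V_2$ and functions $\Psi_A,\Psi_B$ such that
\begin{align}
R_{AR}&\ge I(X;U_1|Z,Y),\label{ar}\\
R_{BR}&\ge I(Y;U_2|Z,X),\label{br}\\
R_{RA}&\ge I(Y;V_2|X,U_1),\label{ra}\\
R_{RB}&\ge I(X;V_1|Y,U_2),\label{rb}
\end{align}
the Markov conditions
\begin{gather}
U_1-X-(Y,Z),\qquad U_2-Y-(X,Z),\label{short}\\
(V_1,V_2)-(Z,U_1,U_2)-(X,Y)\label{relay}
\end{gather}
hold, and the estimates $\hY=\Psi_A(X,U_1,V_2)$ and $\hX=\Psi_B(Y,U_2,V_1)$ satisfy
\begin{equation}
Ed_A(Y,\hY)\le D_A,\qquad Ed_B(X,\hX)\le D_B.\label{dist}
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: The reconstructions.} We find a tuple $L=(X,Y,Z,\hX,\hY)$, with $(X,Y,Z)\sim p$, that satisfies (\ref{dist}) and
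\begin{equation}
R_{RA}\ge I(Y;\hY|X),\qquad R_{RB}\ge I(X;\hX|Y).\label{down}
\end{equation}
Suppose first that some code has the given parameters. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the sources, and put $L=(X_T,Y_T,Z_T,\hX_T,\hY_T)$. Then $(X,Y,Z)$ has law $p$ and is independent of $T$, and (\ref{dist}) holds. Moreover,
\begin{align*}
nR_{RA}&\ge I(Y^n;M_{RA}|X^n)\\
&\overset{(a)}{=}\sum_{i=1}^n I(Y_i;M_{RA},X^n,Y^{i-1}|X_i)\\
&\overset{(b)}{\ge}\sum_{i=1}^n I(Y_i;\hY_i|X_i)\\
&\overset{(c)}{=}nI(Y;\hY,T|X)\ \ge\ nI(Y;\hY|X).
\end{align*}
Here (a) uses the chain rule and $I(Y_i;X^n,Y^{i-1}|X_i)=0$, (b) holds because $\hY_i$ is a function of $(X^n,M_{RA})$, and (c) uses $I(Y;T|X)=0$. Exchanging the terminals gives the other half of (\ref{down}).

For an achievable tuple, this gives (\ref{dist}) and (\ref{down}) up to any $\epsilon>0$. The law of $L$ lies in a fixed compact simplex, on which both informations and both expected distortions are continuous. A limit point as $\epsilon\to0$ is the required law.

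\emph{Step 2: The pad.} Let $g$ be a bijection from $\mathcal{X}\times\mathcal{Y}$ to $\mathbb{Z}_m$, where $m=|\mathcal{X}||\mathcal{Y}|$. Let $K$ be uniform on $\mathbb{Z}_m$ and independent of $L$. Set
\begin{equation}
U_1=K,\quad U_2=K+g(X,Y),\quad V_1=\hX,\quad V_2=\hY,\label{pad}
\end{equation}
and let $\Psi_A$ and $\Psi_B$ output their last arguments, so that (\ref{dist}) still holds.

Given any value of $L$, both $U_1$ and $U_2$ are uniform. Hence each of them, taken alone, is independent of $L$. This proves (\ref{short}), makes the right sides of (\ref{ar}) and (\ref{br}) zero, and turns (\ref{ra}) and (\ref{rb}) into (\ref{down}). Finally, $(X,Y)=g^{-1}(U_2-U_1)$ is a function of $(U_1,U_2)$, which proves (\ref{relay}).
\end{IEEEproof}

\begin{remark}
The decoder conversion that we avoid is delicate. The argument in \cite{RE} takes $U_{1,i}=(M_{AR},X^{i-1},Y_{i+1}^n)$ and $V_{2,i}=M_{RA}$, and relies on
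\[
Y_i-(X_i,U_{1,i},V_{2,i})-X_{i+1}^n.
\]
This chain can fail. Let $X$ and $Y$ be independent fair bits, $Z=X$ and $n=2$. Take $M_{AR}$ constant, $M_{BR}=Y_1$ and $M_{RA}=Y_1\oplus Z_2$. For $i=1$ the chain is contradicted by
\[
I(Y_1;X_2\,|\,X_1,Y_2,Y_1\oplus X_2)=1.
\]
That step can be repaired by appending $X_{i+1}^n$ to $V_{2,i}$ and $Y_{i+1}^n$ to $V_{1,i}$. The repaired argument still needs both single-letterizations and a verification of (\ref{short}) and (\ref{relay}) for block variables. Its auxiliary alphabets also grow with $n$, so the limit $\epsilon\to0$ needs a separate argument.
\end{remark}

\subsection{General Alphabets}\label{general}

The statement in \cite{RE} does not specify the alphabets, although its proof uses discrete entropies. Our proof depends on finiteness in an essential way only for the limit $\epsilon\to0$.

\begin{theorem}\label{borel}
Let the alphabets be standard Borel and the distortion functions measurable. Then the conclusion of Theorem~\ref{main} holds for the parameters of every DSC/delivery code.
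\end{theorem}

\begin{IEEEproof}
For a single code, Step 1 uses only the chain rule, data processing and the fact that a message with at most $2^{nR}$ values carries at most $nR$ bits of information. These hold on standard Borel spaces \cite{GrayBook}. In Step 2, let $g$ be a Borel isomorphism of $\mathcal{X}\times\mathcal{Y}$ onto a Borel subset of $[0,1)$, let $K$ be uniform on $[0,1)$, and add modulo $1$. The uniform law is invariant under translation, so the verification is unchanged.
\end{IEEEproof}

\begin{remark}
The definition of achievability printed in \cite{RE} includes $\epsilon=0$. Read that way, it makes every achievable tuple the parameters of a code, and Theorem~\ref{borel} gives the bound exactly. With the customary $\epsilon>0$, Theorem~\ref{borel} places every achievable six-tuple in the closure of the bound. For infinite alphabets this closure cannot be omitted in general. Indeed, let $\hat y$ range over the positive integers, with $d_A(y,\hat y)=1/\hat y$ and $d_B=0$. The all-zero tuple is then achievable, but no $\hY$ has zero expected distortion.
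\end{remark}

\subsection{Evaluation of the Bound}

The next result shows that the special choice (\ref{pad}) already produces the entire region described by Theorem~\ref{main}.

\begin{theorem}\label{eval}
Let the alphabets be finite. A nonnegative rate vector satisfies the conclusion of Theorem~\ref{main} if and only if
\begin{equation}
R_{RA}\ge R_{Y|X}(D_A),\qquad R_{RB}\ge R_{X|Y}(D_B).\label{cut}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Assume (\ref{cut}). Given $(X,Y,Z)$, draw $\hX$ and $\hY$ independently from test channels that attain the two minima. The resulting tuple $L$ satisfies (\ref{dist}) and (\ref{down}), so Step 2 applies.

Conversely, take any auxiliaries and decoders as in Theorem~\ref{main}. By (\ref{short}) we have $I(Y;U_1|X)=0$, and therefore
\begin{align*}
R_{RA}&\ge I(Y;V_2|X,U_1)=I(Y;U_1,V_2|X)\\
&\ge I(Y;\hY|X)\ge R_{Y|X}(D_A).
\end{align*}
The inequality for $R_{RB}$ is symmetric.
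\end{IEEEproof}

\begin{remark}
The cut-set bound in \cite[Remark~1]{RE} consists of (\ref{cut}) together with
\[
R_{AR}\ge R^{WZ}_{X|YZ}(D_B),\qquad R_{BR}\ge R^{WZ}_{Y|XZ}(D_A).
\]
It is described there as looser than Theorem~\ref{main}. By Theorem~\ref{eval} it is in fact at least as tight, and it can be strictly tighter. Take independent fair bits $X$ and $Y$, a constant $Z$ and zero Hamming distortions. The rate vector $(0,0,1,1)$ satisfies (\ref{cut}), while the cut-set bound requires one bit on every link.
\end{remark}

\section{Discussion}\label{discussion}

We close with two variations on (\ref{pad}), both for finite alphabets. Neither is needed for the results above.

\subsection{Case 1: Separately Generated Auxiliaries}

The block auxiliaries of \cite{RE} have a property that is not recorded in the theorem. For some $W$ independent of $(X,Y,Z)$, the variable $U_1$ is a function of $(X,W)$ and $U_2$ is a function of $(Y,W)$. There, $W$ consists of the time index and the source symbols at all other times. A condition of this kind is part of the outer bound in \cite{WA}.

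Our proof gives this property as well if two pads are used. Identify $\mathcal{X}$ and $\mathcal{Y}$ with cyclic groups, let $W=(K_1,K_2)$ be uniform on their product and independent of $L$, and put
\[
U_1=(K_1+X,\,K_2),\qquad U_2=(K_1,\,K_2+Y).
\]
Each of these is uniform given $L$, and $U_1-U_2=(X,-Y)$. Step 2 uses nothing else about $U_1$ and $U_2$. Theorems~\ref{main} and~\ref{eval} therefore remain true with the extra requirement.

\subsection{Case 2: Two Cascaded Rounds}

The inner bound for two cascaded rounds \cite[Thm.~4]{RE} also admits a pad, which shows that it does not hold as printed. In the notation of that theorem, $p(u_0,u_1,v_1,w_1|x)$ is unrestricted, and the only condition on the first link is
\[
R_{AR}\ge I(X;U_0,U_1,W_1|Z)+I(X;V_1|Y,U_1).
\]
Let $X$ and $K$ be independent fair bits. Put $V_1=K$ and $W_1=S_1=K\oplus X$, and let $Y$, $Z$ and all other auxiliaries be constant. The right side above is then zero, and the permitted decoder $\hX=V_1\oplus S_1$ has zero Hamming distortion.

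In any code for this source, however, $\hX^n$ is a function of $M_{AR}$ alone. The calculation in Step 1, applied to this message, shows that zero distortion requires $R_{AR}\ge H(X)=1$. That inner bound thus needs a further condition on the dependence between its auxiliaries.

\section{Conclusion}

We have derived the DSC/delivery outer bound of \cite{RE} from one point-to-point converse calculation and a one-time pad. For finite alphabets, the same construction identifies the bound with two conditional rate-distortion constraints. To constrain the uplinks, a bound must account for what $U_1$ and $U_2$ reveal together, or otherwise exclude the choice (\ref{pad}). The exact DSC/delivery region is not determined here.

\end{document}
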